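# The Optimal Exponential-Sum Bound for Logistic Variational Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian variational inference for logistic models requires the expectation of the softplus function under a normal law. Komodromos, Evangelou and Filippi (2024) bound this expectation by a sum of $n$ closed-form terms, with a worst-case gap of order $1/n$. We show that changing the weights and exponents of these terms gives explicit upper and lower bounds that differ by $2(n+4)e^{-\pi n}$, for every $n$, mean and variance. We then determine the limit of the method. Over all weights and exponents, real or complex, the smallest worst-case gap of an $n$-term bound is asymptotic to $4\sqrt{\varpi}\,e^{-7\pi/8}n^{-1/2}e^{-\pi n}$, where $\varpi$ is the lemniscate constant. The sharp constant for the relative gap is also obtained. The bounds need no additional variational parameters.

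## 1 Introduction

In a logistic model, binary responses $y_i$ with covariates $x_i$ satisfy $P(y_i=1)=1/(1+e^{-f(x_i)})$. The function $f$ is linear in logistic regression and has a Gaussian process (GP) prior in GP classification. Given data $\mathcal D$ and a prior $\Pi$, variational inference selects a Gaussian law $Q$ for $f$ by maximizing the Evidence Lower Bound (ELBO),

$$
\mathcal L(Q)=\sum_{i}\big(y_i\vartheta_i-S(\vartheta_i,\tau_i)\big)-D_{\rm KL}(Q\,\|\,\Pi).\tag{1}
$$

Here $\vartheta_i$ and $\tau_i^2$ are the mean and variance of $f(x_i)$ under $Q$, and

$$
S(\vartheta,\tau)=\mathbb E\log(1+e^X),\qquad X\sim N(\vartheta,\tau^2).
$$

The only intractable part of (1) is $S$. Replacing it by an upper bound keeps the objective below the log evidence.

The classical choice is the quadratic bound of Jaakkola and Jordan (2000), which Durante and Rigon (2019) interpret through Pólya-Gamma augmentation. Its gap cannot be made arbitrarily small. The piecewise bounds of Marlin et al. (2011) do converge, at a polynomial rate in the number of pieces.

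Our starting point is Theorem 2.1 of Komodromos et al. (2024). Write $\log(1+e^x)=x_++g(|x|)$ with $g(x)=\log(1+e^{-x})$. With $\Phi$ the standard normal distribution function,

$$
\mathbb E X_+=\frac{\tau}{\sqrt{2\pi}}e^{-\vartheta^2/2\tau^2}+\vartheta\,\Phi\Big(\frac\vartheta\tau\Big),
$$

$$
\Psi(\lambda):=\mathbb E e^{-\lambda|X|}=e^{\lambda\vartheta+\lambda^2\tau^2/2}\Phi\Big(-\frac\vartheta\tau-\lambda\tau\Big)+e^{-\lambda\vartheta+\lambda^2\tau^2/2}\Phi\Big(\frac\vartheta\tau-\lambda\tau\Big).
$$

Their theorem states that, for odd $n=2l-1$,

$$
S(\vartheta,\tau)\le \mathbb EX_++\sum_{k=1}^{n}\frac{(-1)^{k-1}}k\Psi(k).\tag{2}
$$

The supremum of the gap in (2) is $\int_0^1r^n(1+r)^{-1}dr\ge1/(2n+2)$, approached at $\vartheta=0$ as $\tau\to0$.

Changing only the weights in (2) amounts to approximating $\log(1+r)$ by a polynomial on $[0,1]$. The singularity at $-1$ limits the geometric rate to $(3+2\sqrt2)^{-n}\approx5.83^{-n}$, which is the rate of the series acceleration of Cohen et al. (2000). Holmes et al. (2026) refine (2), for logit-normal moments, by keeping integer exponents and using Chebyshev interpolation near the origin.

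Other recent work concerns the expected sigmoid. Pirjol (2026) studies series whose speed depends on the variance. Li (2026) characterizes the minimax normal scale mixtures of Monahan and Stefanski (1992) and certifies their errors for up to 50 terms.

Approximation with free exponents is well developed for completely monotone functions (Kammler, 1976; Koyama, 2023), but $g$ is not completely monotone. For general functions there are numerical algorithms (Beylkin and Monzón, 2005; Kuznetsov and Mohammadioroojeh, 2025). To our knowledge, the best attainable error for $g$ has not been determined.

**Contributions:** We give an explicit two-sided replacement for (2) whose gap decays at the geometric rate $e^{-\pi n}\approx23.14^{-n}$, uniformly in $(\vartheta,\tau)$. We prove that no choice of weights and exponents improves this rate. We also find the exact asymptotics of the optimal absolute and relative gaps, including the constants.

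## 2 Proposal

We first state the bound and its optimality, and then apply it to the ELBO.

### 2.1 A New Bound

Let

$$
\varpi=2\int_0^1\frac{dr}{\sqrt{1-r^4}}=2.62205\ldots,\qquad \kappa=\frac\pi\varpi,\qquad q=-e^{-\pi},\qquad u_k=\frac{1-q^k}{1+q^k}\quad(k\in\mathbb Z).
$$

Define $A\in\mathbb R^{n\times n}$ and $a,\tilde a\in\mathbb R^n$ by

$$
A_{jk}=\frac{\kappa^2}{2}(-1)^{j+k}\,k\,(u_{k+j}+u_{k-j}),\qquad a_j=\mathbf 1\{j\text{ odd}\},\qquad \tilde a_j=\frac{8a_j}{j\sinh\pi j}.\tag{3}
$$

The function $\Psi$ is entire, so the matrix $\Psi(A)=\mathbb Ee^{-|X|A}$ is well defined. The following theorem is proved in Section A.2 of the Appendix.

**Theorem 2.1.** *Let $X\sim N(\vartheta,\tau^2)$. For every $n\ge1$,*

$$
\zeta_n(\vartheta,\tau)-\varepsilon_n\ \le\ \mathbb E\log(1+e^X)\ \le\ \zeta_n(\vartheta,\tau)+\varepsilon_n,
$$

*where*

$$
\zeta_n(\vartheta,\tau)=\mathbb EX_++a^\top\Psi(A)\,\tilde a,\qquad \varepsilon_n=(n+4)e^{-\pi n}.
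$$

When $A$ is diagonalizable, $a^\top\Psi(A)\tilde a=\sum_{k=1}^n w_k\Psi(\lambda_k)$, where the $\lambda_k$ are its eigenvalues and the $w_k$ depend only on $n$. This is the form of (2). A Jordan block would contribute derivatives of $\Psi$, with the same total number of terms.

In place of the Maclaurin series behind (2), we use the following expansion. It is a special case of Jacobi's addition formula for theta functions, as shown in Section A.1.

**Lemma 2.2.** *Let $T(x)=\kappa\int_x^\infty(2\sinh y)^{-1/2}dy$ and $\psi_k(x)=1-\cos kT(x)$. For $x,y\ge0$,*

$$
g(x+y)=\sum_{k=1}^\infty c_k\,\psi_k(x)\psi_k(y),\qquad c_k=\frac{2(-1)^{k-1}}{k\sinh\pi k}.
$$

To state optimality, let $\mathcal E_n$ be the set of real-valued functions $p(x)=\sum_jP_j(x)e^{-\lambda_jx}$, where $\lambda_j\in\mathbb C$ and the polynomials $P_j$ satisfy $\sum_j(1+\deg P_j)\le n$. An **$n$-term bound** is a function

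$$
\eta(\vartheta,\tau)=\mathbb EX_++c+\mathbb E\,p(|X|),\qquad c\in\mathbb R,\quad p\in\mathcal E_n,
$$

such that $\eta\ge S$ for all $\vartheta\in\mathbb R$ and $\tau>0$. Both (2) and $\zeta_n+\varepsilon_n$ are $n$-term bounds. Taking infima over all such bounds, put

$$
\Delta_n=\inf_\eta\sup_{\vartheta,\tau}\,(\eta-S),\qquad \Delta_n^{\rm rel}=\inf_\eta\sup_{\vartheta,\tau}\frac{\eta-S}{S}.
$$

**Theorem 2.3.** *As $n\to\infty$,*

$$
\Delta_n\sim4\sqrt\varpi\,e^{-7\pi/8}\,\frac{e^{-\pi n}}{\sqrt n},
\qquad
\frac{\Delta_n^{\rm rel}}{\Delta_n}\to\exp\Big(-\frac2\varpi\int_0^1\frac{\log\log(1+r^4)}{\sqrt{1-r^4}}\,dr\Big).
$$

The first constant is approximately $0.4145$, and the limit of the ratio is approximately $26.4$. The proof occupies Sections A.3 to A.5. In particular, the explicit bound of Theorem 2.1 has the optimal geometric rate and is within a factor $O(n^{3/2})$ of the best $n$-term bound.

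### 2.2 Applications to Classification

Let $\mathcal F_n(Q)$ be the objective (1) with $S$ replaced by $\zeta_n+\varepsilon_n$. Summing Theorem 2.1 over the observations gives the following.

**Corollary 2.4.** *For every Gaussian $Q$,*

$$
0\le\mathcal L(Q)-\mathcal F_n(Q)\le2|\mathcal D|\,\varepsilon_n .
$$

*Hence a maximizer $\hat Q$ of $\mathcal F_n$ over any family of Gaussian laws satisfies $\mathcal L(\hat Q)\ge\sup\mathcal L-2|\mathcal D|\varepsilon_n$, with the supremum over the same family.*

#### 2.2.1 Variational Logistic Regression

Take $f(x)=x^\top\beta$ with $\beta\sim N(\mu,\Sigma)$ under $Q$, so that $\vartheta_i=x_i^\top\mu$ and $\tau_i^2=x_i^\top\Sigma x_i$. The KL divergence from $\hat Q$ to the posterior then exceeds the best in the family by at most $2|\mathcal D|\varepsilon_n$. This holds for mean-field and full covariance families, with no condition on the covariates.

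#### 2.2.2 Gaussian Process Classification

The sparse objective of Hensman et al. (2015) has the form (1), with the KL term taken over the inducing variables. Since $\varepsilon_n$ does not depend on $(\vartheta_i,\tau_i)$, Corollary 2.4 also holds when inducing locations and kernel hyperparameters are optimized.

### 2.3 Computational Complexity

With weights and exponents precomputed, each observation costs $n$ evaluations of $\Psi$, as in (2). A uniform guarantee of ELBO error $\delta$ requires order $|\mathcal D|/\delta$ terms with (2), and $(\pi^{-1}+o(1))\log(|\mathcal D|/\delta)$ terms with Theorem 2.1.

### 2.4 Implementation Details

The matrix $A$ does not depend on the data, so it is decomposed once. Its eigenvalues can be complex: for $n=2$ they are approximately $1.075\pm0.254i$. Evaluating $\Psi$ then requires the complex error function, and one evaluation serves both members of a conjugate pair.

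## 3 Numerical Comparison

The table evaluates the worst-case gap of (2) and the guarantee of Theorem 2.1. The last column corresponds to $l=12$, the value used by Komodromos et al. (2024).

| Terms $n$ | 3 | 5 | 7 | 11 | 23 |
|---|---|---|---|---|---|
| Worst-case gap of (2) | 0.140 | 0.090 | 0.066 | 0.043 | 0.021 |
| $2\varepsilon_n$, rounded up | $1.2\cdot10^{-3}$ | $2.8\cdot10^{-6}$ | $6.2\cdot10^{-9}$ | $3.0\cdot10^{-14}$ | $2.3\cdot10^{-30}$ |

Their soil liquefaction study has 1,719,400 training observations. At that sample size, seven terms determine the whole ELBO to within $0.011$.

## 4 Discussion

We have replaced the order $1/n$ gap of (2) by an explicit geometrically small one, and found the asymptotically best gap for bounds of this form.

Theorem 2.3 concerns weights and exponents fixed in advance. It does not restrict formulas built from other functions, or rules that adapt to $(\vartheta,\tau)$. The construction attaining its constant is asymptotic, so Theorem 2.1 is the result to use at a given $n$. All guarantees are for exact arithmetic, and we have not studied rounding error or running time. We also leave open the best rate when the exponents must be real.

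## References

Adamyan, V. M., Arov, D. Z. and Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Math. USSR-Sbornik* 15.

Beylkin, G. and Monzón, L. (2005). On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.* 19.

Cohen, H., Rodriguez Villegas, F. and Zagier, D. (2000). Convergence acceleration of alternating series. *Experimental Mathematics* 9.

Durante, D. and Rigon, T. (2019). Conditionally conjugate mean-field variational Bayes for logistic models. *Statistical Science* 34.

Hensman, J., Matthews, A. G. and Ghahramani, Z. (2015). Scalable variational Gaussian process classification. *AISTATS*.

Holmes, J., Arps, N. and Reale, M. (2026). Inferential applications of the moments of the logit-normal distribution. arXiv:2606.23998.

Jaakkola, T. S. and Jordan, M. I. (2000). Bayesian parameter estimation via variational methods. *Statistics and Computing* 10.

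Kammler, D. W. (1976). Chebyshev approximation of completely monotonic functions by sums of exponentials. *SIAM J. Numer. Anal.* 13.

Komodromos, M., Evangelou, M. and Filippi, S. (2024). Logistic variational Bayes revisited. *ICML*. arXiv:2406.00713.

Koyama, Y. M. (2023). Exponential sum approximations of finite completely monotonic functions. arXiv:2301.08931.

Kuznetsov, A. and Mohammadioroojeh, A. (2025). Approximating functions on $\mathbb R^+$ by exponential sums. arXiv:2508.19095.

Li, R. (2026). Certified minimax normal-scale mixtures for the logistic-normal integral. arXiv:2611.32270.

Marlin, B. M., Khan, M. E. and Murphy, K. P. (2011). Piecewise bounds for estimating Bernoulli-logistic latent Gaussian models. *ICML*.

Monahan, J. F. and Stefanski, L. A. (1992). Normal scale mixture approximations to $F^*(z)$ and computation of the logistic-normal integral. In *Handbook of the Logistic Distribution*. Marcel Dekker.

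Moore, B. C. (1981). Principal component analysis in linear systems: controllability, observability, and model reduction. *IEEE Trans. Automat. Control* 26.

Pirjol, D. (2026). The logistic-normal integral and the moments of the logistic-normal distribution. arXiv:2607.07889.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Whittaker, E. T. and Watson, G. N. (1927). *A Course of Modern Analysis*, 4th ed. Cambridge University Press.

## Appendix A: Proofs

We write $\langle f\rangle=\pi^{-1}\int_0^\pi f(t)\,dt$. The letter $C$ denotes constants that may change from line to line.

### A.1 Proof of Lemma 2.2

The elliptic function identities below are classical (Whittaker and Watson, 1927, Chapters 21–22). Let $\operatorname{sl}$ be the lemniscate sine, that is, Jacobi's $\operatorname{sn}$ with squared modulus $-1$. Its quarter period is $\varpi/2$ and its nome is $q$.

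The substitution $r=e^{-y/2}$ shows that $T$ decreases from $\pi$ to $0$, and that its inverse $Y$ satisfies

$$
e^{-Y(t)}=\operatorname{sl}^2(t/2\kappa).\tag{4}
$$

For $t=T(x)$ and $t'=T(y)$, Jacobi's addition formula reads

$$
1+e^{-x-y}=1+\operatorname{sl}^2\frac t{2\kappa}\,\operatorname{sl}^2\frac{t'}{2\kappa}=\frac{\theta_4(\frac{t+t'}2)\,\theta_4(\frac{t-t'}2)\,\theta_4(0)^2}{\theta_4(\frac t2)^2\,\theta_4(\frac{t'}2)^2}.
$$

The product formula for $\theta_4$ gives

$$
\log\theta_4(t/2)=\text{const}-2\sum_{k\ge1}\frac{q^k\cos kt}{k(1-q^{2k})}.
$$

Taking logarithms in the addition formula proves the lemma, since $-4q^k/(k(1-q^{2k}))=c_k$. $\square$

**Properties of $Y$.** Formula (4) extends $Y$ smoothly to $(0,2\pi)$, symmetrically about $\pi$. We have

$$
Y'^2=2\kappa^{-2}\sinh Y,\qquad Y''=\kappa^{-2}\cosh Y,
$$

and $Y(t)+2\log(t/2\kappa)$ is even, analytic and zero at $t=0$. On $(0,\pi)$ put

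$$
v=-\frac1{Y'},\qquad W^2=v'\,|Y'|=\frac{T''}{T'^2}\circ Y,\quad W>0 .
$$

Then $v'=\frac12\coth Y\ge\frac12$. Also $v\sim t/2$ at $0$ and $v\sim\kappa^2/(\pi-t)$ at $\pi$.

Differentiation gives $v=\frac{\kappa^2}2\frac d{dt}\log\frac{1+e^{-Y}}{1-e^{-Y}}$. The quotient here is $(\operatorname{dn}/\operatorname{cn})^2(t/2\kappa)$, a constant multiple of $(\theta_3/\theta_2)^2(t/2)$. The product formulas for $\theta_2$ and $\theta_3$ therefore give

$$
v(t)=\frac{\kappa^2}2\tan\frac t2+2\kappa^2\sum_{k\ge1}\frac{|q|^k}{1+q^k}\sin kt.\tag{5}
$$

The duplication formula for $\operatorname{sl}$ is $e^{-Y(2t)}=2\sinh Y(t)/\cosh^2Y(t)$, so $W(t)^2=\kappa^{-1}e^{Y(2t)/2}$. For $t$ uniform on $(0,\pi)$, the variable $e^{-2Y(t)}$ has the $\mathrm{Beta}(\frac14,\frac12)$ law. Hence $2\langle Y\rangle=\frac{\Gamma'}{\Gamma}(\frac34)-\frac{\Gamma'}{\Gamma}(\frac14)=\pi$, and

$$
\exp\langle\log W\rangle=\kappa^{-1/2}e^{\pi/8}.\tag{6}
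$$

### A.2 Proof of Theorem 2.1

It suffices to show that $p_n(x)=a^\top e^{-xA}\tilde a$ satisfies $|g-p_n|\le\varepsilon_n$ on $[0,\infty)$. We realize $g$ as the output of an infinite linear system and truncate it, as in projection-based model reduction (Moore, 1981).

**The system.** Let $\gamma_k=c_k\psi_k$. By Lemma 2.2,

$$
g(x+Y(t))=\sum_k\gamma_k(x)(1-\cos kt).
$$

The left side satisfies $\partial_x=-v\,\partial_t$. Taking cosine coefficients gives

$$
\gamma_j'=-\sum_{k\ge1}A_{jk}\gamma_k,\qquad A_{jk}=-2k\,\langle v\sin kt\cos jt\rangle.\tag{7}
$$

Termwise integration is justified by $|v\sin kt|\le Ck$. Since $\langle\tan\frac t2\sin kt\rangle=(-1)^{k-1}$ for $k\ge1$, (5) gives $2\langle v\sin kt\rangle=\kappa^2(-1)^{k-1}u_k$ for every integer $k$. Thus the entries in (7) are given by (3) for all $j,k\ge1$.

Let $d(x)=(\gamma_j(x))_{j\le n}-e^{-xA}(\gamma_j(0))_{j\le n}$. Then $d(0)=0$. Using $\psi_j(0)=2\cdot\mathbf 1\{j\text{ odd}\}$, we have

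$$
d_j'=-(Ad)_j-\sum_{k>n}A_{jk}\gamma_k,\qquad g-p_n=2\sum_{j\le n,\ j\text{ odd}}d_j+2\sum_{k>n,\ k\text{ odd}}\gamma_k.\tag{8}
$$

**Dissipation.** For fixed $x$ put

$$
D(t)=\sum_{j\le n}jd_j\sin jt,\qquad\|d\|^2=\sum_{j\le n}j^2d_j^2=2\langle D^2\rangle,\qquad\Omega^2=2\langle v'D^2\rangle .
$$

Since $v'\ge\frac12$, we have $\|d\|\le\sqrt2\,\Omega$. The function $vD^2$ vanishes at both endpoints, so (7) and integration by parts give

$$
\sum_{j\le n}j^2d_j(Ad)_j=-2\langle vDD'\rangle=\tfrac12\Omega^2.\tag{9}
$$

The series in (5) has positive coefficients and $v'(0)=\frac12$. Its contribution to $v'$ is therefore at most $\frac12-\frac{\kappa^2}4$ in modulus. It follows that

$$
\tfrac{\kappa^2}4\sec^2\tfrac t2\le v'+\tfrac12-\tfrac{\kappa^2}4\le\big(2-\tfrac{\kappa^2}2\big)v'.
$$

As $\kappa^2=1.4355\ldots>\frac43$, this gives $\sec^2\frac t2\le4v'$.

The function $h=D/\cos\frac t2$ is a combination of the $n$ functions $\sin(j-\frac12)t$, $j\le n$, which are orthonormal for $2\langle\cdot\rangle$. Also $2\langle h^2\rangle\le4\Omega^2$. By Cauchy–Schwarz,

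$$
\Big|\sum_{j\le n}(-1)^jj^2d_j\Big|=|D'(\pi)|=\tfrac12|h(\pi)|\le\sqrt n\,\Omega.\tag{10}
$$

**Forcing.** For $k>n\ge j$, write $A_{jk}=\kappa^2k(-1)^{j+k}(1+\rho_{jk})$. The indices $k\pm j$ are distinct positive integers, so

$$
\sum_{j\le n}|\rho_{jk}|\le\frac12\sum_{r\ge1}|u_r-1|\le\frac{|q|}{(1-|q|)^2}<0.048 .
$$

Together with (10) and $j^2|d_j|\le\sqrt2\,n\Omega$, this yields

$$
\Big|\sum_{j\le n}j^2d_jA_{jk}\Big|\le\kappa^2k\,(\sqrt n+0.068n)\,\Omega .
$$

Moreover,

$$
\sum_{k>n}k|\gamma_k|\le\sum_{k>n}\frac4{\sinh\pi k}\le0.362\,e^{-\pi n}.\tag{11}
$$

Set $f_n=0.52(\sqrt n+0.068n)e^{-\pi n}$. These estimates, (8) and (9) give

$$
\tfrac12\tfrac d{dx}\|d\|^2\le-\tfrac12\Omega^2+f_n\Omega .
$$

The right side is negative whenever $\|d\|>2\sqrt2f_n$. Hence $\|d(x)\|\le2\sqrt2f_n$ for all $x\ge0$.

Finally, (8), (11) and $\sum_{j\text{ odd}}j^{-2}=\pi^2/8$ give

$$
|g-p_n|\le2\pi f_n+0.362e^{-\pi n}\le(3.27\sqrt n+0.223n+0.362)e^{-\pi n}\le(n+4)e^{-\pi n}.
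$$

The last step holds because $3.27^2<4\cdot0.777\cdot3.638$. $\square$

### A.3 Proof of Theorem 2.3: Reduction and Tools

For $w=1$ or $w=g$, let

$$
E_n(w)=\inf_{c\in\mathbb R,\ p\in\mathcal E_n}\ \sup_{x\ge0}\frac{|g(x)-c-p(x)|}{w(x)} .
$$

We have $\eta-S=\mathbb E(c+p-g)(|X|)$ and $S\ge\mathbb Eg(|X|)$. Letting $\tau\to0$ with $\vartheta=-x$ shows that $\eta$ is an upper bound exactly when $c+p\ge g$. It also shows that the worst absolute and relative gaps equal $\sup(c+p-g)/w$, for $w=1$ and $w=g$ respectively. Shifting or rescaling the approximant gives

$$
\Delta_n=2E_n(1),\qquad\Delta_n^{\rm rel}=\frac{2E_n(g)}{1-E_n(g)} .
$$

From now on, put

$$
N=n+1,\qquad\delta_N=\tfrac12\sqrt{\pi N}\,c_N,\qquad G_w=\exp\Big\langle\log\frac{W}{w(2Y)}\Big\rangle .
$$

We will prove

$$
E_n(w)\sim G_w\,|\delta_N|.\tag{12}
$$

Since $|\delta_N|\sim2\sqrt\pi\,n^{-1/2}e^{-\pi(n+1)}$, the first assertion of Theorem 2.3 then follows from (6). The second follows by substituting $r=\operatorname{sl}(t/2\kappa)$ in $\langle\log g(2Y)\rangle$.

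**Test densities.** Given real numbers $b_0,\dots,b_{N-1}$, set $m_j=b_jc_N/c_{N-j}$ and $m_N(z)=\sum_jm_jz^j$, and define

$$
\varphi_N(y)=\mathbf 1_{y>0}\,|T'(y)|\sum_jm_j\cos\big((N-j)T(y)\big),\qquad B_N(t)=\sum_jb_j\big(\cos(N-j)t-1\big).
$$

Then $\int\varphi_N=0$. Lemma 2.2 and orthogonality of the cosines give

$$
\int_0^\infty g(x+y)\varphi_N(y)\,dy=\delta_N\sqrt{\pi/N}\;B_N(T(x)),\qquad x\ge0.\tag{13}
$$

Note that $|c_N/c_{N-j}|\le e^{-\pi j}$, and that $c_N/c_{N-j}\to q^j$ for fixed $j$.

**Oscillatory integrals.** Van der Corput's estimate (Stein, 1993, Chapter VIII) states that, for real $f$ and monotone $\alpha$ on an interval $J$,

$$
\Big|\int_J\alpha e^{if}\Big|\le C\,\sup_J|\alpha|\,\big(\inf_J|f''|\big)^{-1/2}.
$$

We also need the standard stationary phase formula, with polynomial dependence on the data.

**Lemma A.1.** *Let $H\ge2$ and let $J$ be an interval of length at most $H$. Let $f$ be real and smooth on $J$, with $|f''|\ge1/H$ and $|f^{(k)}|\le H$ for $2\le k\le6$. Let $\alpha$ be smooth and supported in $J$ at distance at least $1/H$ from its ends, with $|\alpha^{(k)}|\le H$ for $0\le k\le3$. For $\lambda\ge1$,*

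$$
\int_J\alpha e^{i\lambda f}=\Big(\frac{2\pi}{\lambda|f''(t_0)|}\Big)^{1/2}\alpha(t_0)\,e^{i\lambda f(t_0)\pm i\pi/4}+O(H^C\lambda^{-3/2}).
$$

*Here $f'(t_0)=0$, the sign is that of $f''$, and the constants are absolute. The main term is omitted if $f$ has no critical point in $J$.*

*Proof.* If there is no critical point, then $|f'|\ge H^{-2}$ on the support of $\alpha$, and we integrate by parts twice.

Otherwise substitute

$$
y=(t-t_0)\Big|2\int_0^1(1-r)f''(t_0+r(t-t_0))\,dr\Big|^{1/2}.
$$

The phase becomes $f(t_0)\pm y^2/2$. The new amplitude $\alpha_1$ and its first three derivatives have $L^2$ norms $O(H^C)$. By Parseval's formula, the error is at most $C\lambda^{-3/2}\int\xi^2|\hat\alpha_1(\xi)|\,d\xi=O(H^C\lambda^{-3/2})$. $\square$

### A.4 The Lower Bound in (12)

Suppose that, for some $L$ and infinitely many $n$, there are $c\in\mathbb R$ and $p\in\mathcal E_n$ such that

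$$
e_N=(g-c-p)/\delta_N\quad\text{satisfies}\quad|e_N|\le Lw\le L .
$$

We show that $L\ge G_w$. The error must oscillate at a prescribed local frequency, and we bound the geometric mean of its amplitude from below.

The function $p$ is bounded, and its translates span a space of dimension at most $N-1$. Hence some nonzero real vector $(b_j)_{j<N}$, depending on $N$, gives $\int p(x+y)\varphi_N(y)\,dy=0$ for all $x\ge0$. By (13),

$$
B_N(T(x))=\sqrt{N/\pi}\int_0^\infty e_N(x+y)\varphi_N(y)\,dy.\tag{14}
$$

**Step 1: a nonzero limit.** Write

$$
2\sin t\,B_N(t)=\sum_{j=0}^Nh_j\sin(N+1-j)t,\tag{15}
$$

and normalize so that $\sum h_j^2=1$. For $j<N$ we have $h_j=b_j-b_{j-2}$, where $b_{-1}=b_{-2}=0$. Thus $|b_j|\le j+1$.

Pass to a subsequence along which every $b_j$ converges, and let $b(z)$ be the power series of the limits. Then $(1-z^2)b(z)$ belongs to the Hardy space $H^2$. Also $m_N(z)\to m(z):=b(qz)$ uniformly on $|z|\le2$.

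To see that $b\not\equiv0$, partition $(0,\infty)$ into the intervals $J=[2^{-r},2^{1-r}]$ and $J=[r,r+1]$, for integers $r\ge1$. By van der Corput's estimate, the Fourier transform of $\mathbf 1_J|T'|\cos kT$ is bounded by $C_Jk^{-1/2}$, where $C_J=C2^{-r/4}$ and $C_J=Ce^{-r/4}$ respectively.

For a unit interval $J'\subset[0,\infty)$, apply Plancherel's theorem to the restriction of $e_N$ to $J'+J$, and sum over $J$. This gives

$$
\Big\|\int_0^\infty e_N(\cdot+y)\,|T'(y)|\cos kT(y)\,dy\Big\|_{L^2(J')}\le CLk^{-1/2}.
$$

Now $\sin^2T(x)\,|T'(x)|\le Ce^{-x}$ and $N/(N-j)\le j+1$. Taking the $L^2(0,\pi)$ norm in (15) and using (14), we get

$$
1\le CL\sum_j|b_j|\,e^{-\pi j}\sqrt{j+1}.
$$

By dominated convergence this inequality passes to the limit, so $b\not\equiv0$.

**Step 2: the harmonics of the error.** Define $\Lambda$ almost everywhere on $(0,\infty)$ by

$$
\Lambda(2Y(t))=e^{-i\pi/4}\,W(t)\,\frac{b(e^{it})}{m(e^{-it})},\qquad0<t<\pi .
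$$

We claim that for each integer $l\ge1$ there is a finite set $Z_l$ such that, for all $\chi\in C_c^\infty((0,\infty)\setminus Z_l)$,

$$
\int e_N(r)\chi(r)e^{2ilNT(r/2)}dr\longrightarrow
\begin{cases}\frac12\int\chi\Lambda,&l=1,\\ 0,&l\ge2.\end{cases}\tag{16}
$$

To prove this, we approximate the test function by a convolution with $\varphi_N$. Define $y_l(r)$ by $\sinh y_l=l^{-2}\sinh(r/2)$, so that $T'(y_l)=lT'(r/2)$. Then

$$
0<y_l'=\frac{\tanh y_l}{2\tanh(r/2)}\le\frac12 .
$$

Hence $x_l(r)=r-y_l(r)$ is a diffeomorphism of $(0,\infty)$. Define $\sigma$ by

$$
\sigma(x_l(r))=2lT(r/2)-T(y_l(r)).
$$

Differentiation gives $\sigma'(x_l)=T'(y_l)<0$ and $\sigma''>0$. Let $Z_l$ be the finite set on which $m(e^{-iT(y_l)})=0$.

For $\alpha\in C_c^\infty(0,\infty)$ put $\nu_N=\alpha e^{iN\sigma}$. By the symmetry of $Y$ about $\pi$,

$$
\nu_N*\varphi_N(r)=\frac12\int_0^{2\pi}\alpha(r-Y(t))\,m_N(e^{-it})\,e^{iN(\sigma(r-Y(t))+t)}\,dt .
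$$

The phase has no critical point with $t\ge\pi$. For $t<\pi$, in the variable $y=Y(t)$, it is $\sigma(r-y)+T(y)$. This has positive second derivative and the unique critical point $y_l(r)$. Apply Lemma A.1 near that point and integrate by parts elsewhere. Uniformly for bounded $r$,

$$
\sqrt N\,\nu_N*\varphi_N(r)=V_l(r)\,\alpha(x_l)\,m(e^{-iT(y_l)})\,e^{2ilNT(r/2)}+o(1),
$$

where

$$
V_l=e^{i\pi/4}\,|T'(y_l)|\Big(\frac{\pi}{2(\sigma''(x_l)+T''(y_l))}\Big)^{1/2}.
$$

For large $r$, we have $|T'(y)|\le\frac12|\sigma'(r-y)|$ on the support of the integrand. One integration by parts in $y$ then gives $\sqrt N\,\nu_N*\varphi_N(r)=O(N^{-1/2}e^{-r/2})$.

Choose $\alpha$ so that $V_l\,\alpha(x_l)\,m(e^{-iT(y_l)})=\chi$. Then $\sqrt N\,\nu_N*\varphi_N-\chi e^{2ilNT(\cdot/2)}\to0$ in $L^1$. By (14) and (15), the left side of (16) equals, up to $o(1)$,

$$
\sqrt\pi\int_0^\pi\frac{\alpha(Y(t))\,|Y'(t)|}{2\sin t}\,e^{iN\sigma(Y(t))}\sum_{j=0}^Nh_j\sin(N+1-j)t\;dt.\tag{17}
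$$

If $l\ge2$, then $y_l<x_l$. So $(\sigma\circ Y)'=T'(y_l)/T'(x_l)$ is bounded below by a constant greater than $1$ on the support. Integration by parts bounds the $j$th term of (17) by $C|h_j|/N$. The sum is $O(N^{-1/2})$.

If $l=1$, then $\sigma=T$. The function $e^{iNt}\sum_jh_j\sin(N+1-j)t$ converges weakly in $L^2$ to

$$
-\frac{e^{-it}}{2i}(1-e^{2it})\,b(e^{it})=\sin t\;b(e^{it}).
$$

Thus (17) tends to $\frac{\sqrt\pi}2\int\alpha(x)b(e^{iT(x)})\,dx$. Since $V_1(2x)=\sqrt\pi\,e^{i\pi/4}/(2W(T(x)))$, this limit is $\frac12\int\chi\Lambda$. This proves (16).

**Step 3: the amplitude.** For an integer $M\ge2$, let

$$
\mathcal K(\theta)=\sum_{l\text{ odd},\ |l|<M}(1-|l|/M)\,e^{il\theta}.
$$

This is half the difference between the Fejér kernel and its translate by $\pi$, so $|\mathcal K|$ has mean at most $1$.

Take a test function $\chi\ge0$ supported away from $\bigcup_{l<M}Z_l$. Integrate $e_N(r)$ against $\chi(r)\mathcal K(2NT(r/2)+\theta_0)$. By (16) and its conjugate, the integral tends to $(1-1/M)\operatorname{Re}\big(e^{i\theta_0}\int\chi\Lambda\big)$.

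Since $|e_N|\le Lw$ and $T'\ne0$, periodic averaging bounds this limit by $L\int\chi w$. As $\theta_0$, $\chi$ and $M$ are arbitrary, $|\Lambda|\le Lw$ almost everywhere. Taking logarithms and averaging in $t$ gives

$$
\log L\ge\log G_w+\langle\log|b(e^{it})|\rangle-\langle\log|b(qe^{it})|\rangle .
$$

The last two averages are means over full circles, because $b$ has real coefficients. For a nonzero $H^2$ function, the mean of its log modulus on the unit circle is at least that on any smaller concentric circle. Apply this to $(1-z^2)b$, noting that $\log|1-z^2|$ has mean zero on both circles. We conclude that $L\ge G_w$. $\square$

### A.5 The Upper Bound in (12)

We take the exponents from the zeros of the Laplace transform of $\varphi_N$. This device comes from Adamyan et al. (1971) and Beylkin and Monzón (2005), who use singular vectors of Hankel operators. We choose $\varphi_N$ instead to make the error nearly level, by adapting the Szegő function (Szegő, 1975).

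**Step 1: choice of $b$.** Fix $\epsilon>0$ and an integer $M\ge5$, to be specified in Step 4. The function

$$
U(t)=\frac{W(t)}{w(2Y(t))}\,\Big|\frac{1-e^{2it}}{1-q^2e^{2it}}\Big|^M
$$

extends continuously to $[0,\pi]$, and $\langle\log U\rangle=\log G_w$. Truncate $\log U$ from below and approximate uniformly. This gives a cosine polynomial $P=\sum_{k\ge0}P_k\cos kt$ with $P\ge\log U$ and $P_0\le\log G_w+\epsilon$.

Put $f(z)=-\sum_{k\ge1}P_kz^k/(1-q^k)$, so that $\operatorname{Re}\big(f(e^{it})-f(qe^{it})\big)=P_0-P(t)$. Let $b(z)=\sum b_jz^j$ be $(1-z^2)^M$ times a Taylor polynomial of $e^f$ of sufficiently high degree. Then $m(z)=b(qz)$ has no zero in $|z|\le1$, and

$$
W(t)\,\frac{|b(e^{it})|}{|m(e^{it})|}\le e^{2\epsilon}\,G_w\,w(2Y(t)),\qquad0<t<\pi.\tag{18}
$$

Keep $b$ fixed, and form $m_N$, $\varphi_N$ and $B_N$ as in Section A.3. Since $b(1)=0$,

$$
B_N(t)=\operatorname{Re}\big(e^{iNt}b(e^{-it})\big).
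$$

We have $m_N\to m$ and $m_N(0)=1$. So for large $N$, the polynomial $m_N$ is bounded away from zero on the closed disc, and has a continuous argument there that vanishes on $[-1,1]$.

**Step 2: the exponents.** Let

$$
F(s)=\int_0^\infty\varphi_N(y)e^{-sy}dy=\frac12\int_0^{2\pi}m_N(e^{it})\,e^{-iNt-sY(t)}dt .
$$

For $\xi>0$, define $t_\xi\in(0,\pi)$ by $v(t_\xi)=\xi/N$. Then $t_\xi\asymp\min(\xi/N,1)$.

**Lemma A.2.** *The following hold for all large $N$.*

*(i) For $s=\frac32+i\xi$ with $\xi\ge1$, uniformly in $N$,*

$$
F(s)=\Big(\frac{\pi}{2\xi Y''(t_\xi)}\Big)^{1/2}m_N(e^{it_\xi})\,e^{-iNt_\xi-sY(t_\xi)-i\pi/4}\,\big(1+O(1/\xi)\big).
$$

*(ii) For all real $\xi$, we have $1/|F(\frac32+i\xi)|\le CN^4(1+|\xi|)^{1/2}$.*

*(iii) For fixed $N$, the function $s^{1/2}F(s)$ has a nonzero limit as $|s|\to\infty$ in $\operatorname{Re}s\ge\frac32$.*

*(iv) $F$ has exactly $N-2$ zeros in $\operatorname{Re}s>\frac32$, counted with multiplicity.*

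*Proof.* (i) Let $d=\min(t,2\pi-t)$. Then $Y''\asymp d^{-2}$ and $Y^{(k)}=O(d^{-k})$ for $k\ge1$. The $k$th derivative of the amplitude $m_N(e^{it})e^{-3Y(t)/2}$ is $O(d^{3-k})$. The phase is $-\xi\,(Y(t)-Y'(t_\xi)t)$.

Insert a smooth cutoff in $t/t_\xi$ that equals $1$ on $[\frac34,\frac54]$ and is supported in $[\frac12,\frac32]$. Rescale $t$ by $t_\xi$ and the amplitude by $t_\xi^3$. Lemma A.1 then applies with $\lambda=\xi$ and bounded $H$. It gives the stated main term, whose modulus is of order $t_\xi^4\xi^{-1/2}$, with error $O(t_\xi^4\xi^{-3/2})$.

On the remaining region, the derivative of the phase has modulus at least $C^{-1}\xi(1/d+1/t_\xi)$. Split this region smoothly into dyadic ranges of $d$. Five integrations by parts bound each piece by $Cd^4\xi^{-5}(1+d/t_\xi)^{-5}$. These bounds sum to $O(t_\xi^4\xi^{-5})$.

(ii) Let $\xi$ be bounded. Subtract from the periodic function $e^{-sY(t)}$ the periodization of $|t/2\kappa|^{2s}(1+|t|)e^{-|t|}$. The remainder has five bounded derivatives, and the Fourier coefficients of the subtracted function are Gamma integrals. Using $-\sin\pi s=\cosh\pi\xi$, we obtain

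$$
F(s)=m(1)\,(2\kappa)^{-2s}\,\Gamma(2s+1)\cosh(\pi\xi)\,N^{-2s-1}(1+o(1))\tag{19}
$$

as $N\to\infty$, uniformly for bounded $\xi$. Together with (i) and conjugate symmetry, this proves (ii).

(iii) Put $C_N=(-1)^N\kappa\,m_N(-1)/\sqrt2\ne0$. The function $\varphi_N(y)-C_Ny^{-1/2}e^{-y}$ is bounded and has an integrable derivative on $(0,\infty)$. Hence $F(s)=C_N\sqrt\pi\,(s+1)^{-1/2}+O_N(1/|s|)$.

(iv) Follow $\arg F(\frac32+i\xi)$ continuously from its value $0$ at $\xi=0$. Fix a large $\Xi$. By (19) and Stirling's formula, the argument at $\xi=\Xi$ is

$$
2\Xi\log\frac{\Xi}{\kappa N}-2\Xi+\frac{7\pi}4+O(1/\Xi)+o(1).
$$

By (i), for $\xi\ge\Xi$ the argument is

$$
-Nt_\xi-\xi Y(t_\xi)-\frac\pi4+\arg m_N(e^{it_\xi})+2\pi k+O(1/\xi),
$$

with an integer $k$ independent of $\xi$. As $N\to\infty$, we have $Nt_\Xi\to2\Xi$ and $Y(t_\Xi)=-2\log(\Xi/\kappa N)+o(1)$. Comparing the two expressions gives $k=1$.

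Now fix $N$ and let $\xi\to\infty$. Then $t_\xi\to\pi$ and $\xi Y(t_\xi)\to0$, so the argument of $s^{1/2}F(s)$ tends to $-(N-2)\pi$. By symmetry, its total change up the line is $-2\pi(N-2)$. This direction is clockwise around the right half-plane, so (iii) and the argument principle give (iv). $\square$

**Step 3: the approximant.** Extend $g$ by zero to the negative axis, and let $k(x)=\int g(x+y)\varphi_N(y)\,dy$ for $x\in\mathbb R$. Define

$$
\hat g(s)=\int_0^\infty g(x)e^{sx}dx,\qquad R(s)=\int_0^\infty B_N(T(x))e^{sx}dx,\qquad K(s)=\int_{-\infty}^0k(x)e^{sx}dx .
$$

The function $R$ is analytic for $\operatorname{Re}s<M/2$, and $\hat g(s)-1/(1-s)$ continues analytically to $\operatorname{Re}s<2$. The function $K$ is analytic for $\operatorname{Re}s>0$. Since $k$ is bounded and of bounded variation, $K(s)=O_N(1/|s|)$.

By (13),

$$
\hat g\,F=\delta_N\sqrt{\pi/N}\,R+K
$$

for $0<\operatorname{Re}s<1$, and hence by continuation on $\operatorname{Re}s=\frac32$.

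Divide by $F$ and invert the transform along that line. For $x>0$, the left side gives $g(x)-e^{-x}$. By Lemma A.2(iii), $K/F=O_N(|s|^{-1/2})$ at infinity, so Jordan's lemma lets us close its contour to the right. Thus

$$
g(x)=p(x)+\delta_N\sqrt{\pi/N}\;I(x),\tag{20}
$$

where

$$
p(x)=e^{-x}-\sum_{\operatorname{Re}s>3/2}\operatorname{Res}\frac{K(s)e^{-sx}}{F(s)},\qquad I(x)=\frac1\pi\operatorname{Re}\int_0^\infty\frac{R(s)}{F(s)}e^{-sx}d\xi ,
$$

with $s=\frac32+i\xi$ in the integral. The function $p$ is real. By Lemma A.2(iv), it belongs to $\mathcal E_{N-1}=\mathcal E_n$.

**Step 4: the error.** We show that, uniformly for $x>0$ and with $t=T(x/2)$,

$$
\sqrt{\pi/N}\,|I(x)|\le W(t)\frac{|b(e^{it})|}{|m_N(e^{it})|}+o(1)\,e^{-3x/2}.\tag{21}
$$

In this step, constants $C$ in exponents are absolute. In particular, they do not depend on $M$ or $b$. Multiplicative constants may depend on both.

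Fix a small $\rho>0$ and let $d=\min(t,\pi-t)$. Choose a smooth cutoff $0\le\chi\le1$ on $(0,\pi)$ that equals $0$ for $d\le N^{-\rho}$ and $1$ for $d\ge2N^{-\rho}$, with $\chi^{(k)}=O(N^{k\rho})$. Split $R=R_1+R_2$ according to $B_N=\chi B_N+(1-\chi)B_N$.

*The endpoint part.* For $k\le2$ we have $B_N^{(k)}=O(N^kd^{M-k})$. Also $\partial_x=-v\,\partial_t$, and $v$, $v'$, $Y'$ and $e^{Y}$ are bounded by fixed powers of $1/d$. For large $M$, the function $((1-\chi)B_N)(T(x))\,e^{3x/2}$ therefore vanishes at $0$ and $\infty$ together with its first derivative. It and its second derivative have $L^1$ norms $O(N^{2-\rho(M-C)})$. Hence

$$
R_2(s)=O\big(N^{2-\rho(M-C)}(1+\xi^2)^{-1}\big).
$$

Take $M$ with $\rho(M-C)\ge6$. Lemma A.2(ii) then gives $\int_0^\infty|R_2/F|\,d\xi=O(1)$.

*The interior part.* We have

$$
R_1(s)=\frac12\sum_\pm\int_0^\pi\chi\,|Y'|\,e^{3Y/2}\,b(e^{\mp it})\,e^{i(\pm Nt+\xi Y)}\,dt .
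$$

On the support of $\chi$, we have $C^{-1}N^{-\rho}\le|Y'|\le CN^\rho$. If $\xi\ge0$ lies outside $[N^{1-2\rho},N^{1+2\rho}]$, both phases have derivative of modulus at least $C^{-1}N^{-\rho}(N+\xi)$. Seven integrations by parts give $R_1=O(N^{C\rho}(N+\xi)^{-7})$. By Lemma A.2(ii), these values of $\xi$ contribute $O(N^{C\rho})$ to $\int|R_1/F|\,d\xi$.

For $\xi$ in that interval, apply Lemma A.1 with $\lambda=N$ and $H=O(N^{C\rho})$. Only the plus sign can have a critical point, namely $t_\xi$. With all functions evaluated at $t=t_\xi$,

$$
R_1(s)=\Big(\frac\pi{2\xi Y''}\Big)^{1/2}\chi\,|Y'|\,b(e^{-it})\,e^{iNt+sY+i\pi/4}+O(N^{C\rho-3/2}).
$$

In this range Lemma A.2(i) gives $1/F=O(N^{C\rho+1/2})$, and

$$
\frac{R_1(s)}{F(s)}=\alpha(t)\,e^{2i(Nt+\xi Y(t))}+O(N^{C\rho-1}),\qquad\alpha=i\chi\,|Y'|\,e^{3Y}\,\frac{b(e^{-it})}{m_N(e^{it})}.
$$

Put $\omega=\xi/N$ and $t=v^{-1}(\omega)$. Collecting the estimates,

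$$
e^{3x/2}I(x)=\frac N\pi\operatorname{Re}\int_{N^{-2\rho}}^{N^{2\rho}}\alpha(t)\,e^{iNf_x(\omega)}d\omega+O(N^{C\rho}),\qquad f_x(\omega)=2t+\omega\,(2Y(t)-x).
$$

Since $\omega Y'(t)=-1$, we have $f_x'=2Y(t)-x$ and $f_x''=2Y'(t)/v'(t)$. Derivatives of order at least two do not depend on $x$, so Lemma A.1 applies uniformly in $x$, again with $H=O(N^{C\rho})$.

The critical point, if present, is at $t=T(x/2)$. Its contribution has modulus at most

$$
\frac N\pi\,|\alpha(t)|\Big(\frac{\pi v'}{N|Y'|}\Big)^{1/2}\le\sqrt{\frac N\pi}\;e^{3x/2}\,W(t)\,\frac{|b(e^{it})|}{|m_N(e^{it})|}.
$$

Choose $\rho$ so that $C\rho<\frac12$. This is an absolute choice, so $M$ can be fixed before $b$ is constructed. We obtain (21).

Finally, $w(x)\ge e^{-x}\log2$ and $m_N\to m$. Combining (18), (20) and (21), and using continuity at $x=0$,

$$
E_n(w)\le\big(e^{2\epsilon}G_w+o(1)\big)\,|\delta_N| .
$$

Since $\epsilon$ is arbitrary, this and Section A.4 prove (12), and with it Theorem 2.3. $\square$
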